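# Extrapolating Observed Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample based generalization bounds require the covering number of a function class on a long sample to be inferred from the part that has been observed. We ask what this inference costs. Suppose that the sample grows by a factor $\kappa$ and that the radius of the cover may grow by a factor $\Lambda$. To what power must the observed covering number be raised? For the growth function of a binary class the answer is $\kappa$. We show that for every bounded real valued class the power 2 suffices on a double sample, with no change of scale. However, the power 2 is already necessary when the sample grows by an arbitrarily small fixed proportion, and it remains necessary for every $\Lambda<3$. More generally, let $k$ be the largest odd integer not exceeding $\Lambda$. The optimal power is exactly $1+1/k$ when $1<\kappa\le 1+1/k$, and exactly $\kappa$ when $k\ge3$ and $\kappa\ge 1+1/(k-1)$. The upper bounds come from a version of Shearer's inequality for $\epsilon$-entropy, and the lower bounds from sparse random graphs.

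**Index Terms:** covering numbers, double sample, $\epsilon$-entropy, Shearer's inequality, random graphs.

## 1 Introduction

The classical analysis of a large margin classifier extends the training sample $\mathbf x$, of length $m$, by a ghost sample $\mathbf y$, and takes a union bound over an $\ell_\infty$ cover of the function class on $\mathbf{xy}$. Williamson, Shawe-Taylor, Schölkopf and Smola [18] showed that the size of this cover can be controlled by the covering number observed on $\mathbf x$. Their Proposition 4.2 pays for the inference in two ways. The observed covering number is measured at a scale four times finer, and it is raised to a power that can be of order $\log^2m$. Three quantities therefore take part: the ratio $\kappa$ of the sample lengths, the ratio $\Lambda$ of the scales, and the exponent. This paper asks for the best exponent $c(\kappa,\Lambda)$ as a function of the other two.

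For binary classes the matter is understood. Shearer's inequality [5] and the concentration inequality of Boucheron, Lugosi and Massart [4] give the exponent $\kappa$. For real valued classes the established method passes through the fat-shattering dimension on the sample [18, 3]. Converting that dimension back into a covering number loses at least a logarithmic factor in general, even with the sharp conversions of Aiyer *et al.* [1]. Alternatively one can use only the subadditivity of the log covering number. Talagrand's two point inequality [17], in the form given by Schechtman [15], then yields the exponent 3 on a double sample. We know of no earlier determination of the optimal exponent.

Our main result is Theorem 5.1. Its first three cases are as follows.

| Scale ratio | The exponent is constant | The exponent equals $\kappa$ |
|---|---|---|
| $1\le\Lambda<3$ | $c=2$ for $1<\kappa\le2$ | $\kappa=2,3,4,\dots$ |
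| $3\le\Lambda<5$ | $c=\frac43$ for $1<\kappa\le\frac43$ | $\kappa=\frac43,\frac75,\frac{10}7,\dots$ and all $\kappa\ge\frac32$ |
| $5\le\Lambda<7$ | $c=\frac65$ for $1<\kappa\le\frac65$ | $\kappa=\frac65,\frac{11}9,\frac{16}{13},\dots$ and all $\kappa\ge\frac54$ |

Thus on a double sample covering numbers obey the same law as growth functions. Yet at a fixed scale, one percent more points can cost as much as twice as many points. A coarser scale reduces this cost exactly when the ratio reaches $3,5,7,\dots$, and no fixed ratio removes it for all $\kappa$. For the values of $\kappa$ missing from the table we obtain upper and lower bounds which do not meet.

Section 3 treats a fixed scale and Section 4 allows the scale to change. Both give explicit finite sample bounds. Section 5 constructs the matching examples.

## 2 Background Results

We write $[n]=\{1,\dots,n\}$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. All events under discussion are assumed measurable. By $S_p$ we denote a random subset of $[n]$ containing each element independently with probability $p$.

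**Definition 2.1 (Covering Numbers)** *For a nonempty class $\mathcal F$ of real functions on $X$ and $\mathbf z\in X^n$, let $\mathcal N(\epsilon,\mathcal F,\mathbf z)$ be the least number of closed $\ell_\infty^n$ balls of radius $\epsilon$, with arbitrary centres, that cover the restriction $\mathcal F_{|\mathbf z}\subseteq\mathbb R^n$. For an integer $K\ge2$, we say that $\mathcal F$ has* width $K$ at scale $\epsilon$ *if its values lie in an interval of length $2K\epsilon$.*

We take the interval to be $[0,2K\epsilon]$. Vectors are regarded as functions on $[n]$, so that $\mathcal N(\epsilon,A,S)$ is defined for $A\subseteq\mathbb R^n$ and $S\subseteq[n]$.

**Definition 2.2 (Extrapolation Exponent)** *For $\kappa>1$ and $\Lambda\ge1$, let $c(\kappa,\Lambda)$ be the infimum of the numbers $c$ with the following property. For every $K$ and $\delta\in(0,1)$ there is a $C$ such that, for every $\epsilon>0$, every class $\mathcal F$ of width $K$ at scale $\epsilon$, every distribution $P$ and every $m\ge2$,*
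$$\mathcal N(\Lambda\epsilon,\mathcal F,\mathbf{xy})\le m^C\,\mathcal N(\epsilon,\mathcal F,\mathbf x)^c$$
*with probability at least $1-\delta$. Here $\mathbf{xy}$ consists of $\lfloor\kappa m\rfloor$ independent draws from $P$, and $\mathbf x$ consists of the first $m$.*

We will work with an average case counterpart of the covering number. It is a form of the $\epsilon$-entropy studied by McEliece and Posner [14], and a special case of Körner's graph entropy [11].

**Definition 2.3 ($\epsilon$-Entropy)** *Let $f$ have a finitely supported distribution $\mu$ on $\mathbb R^n$, and let $S\subseteq[n]$. Then*
$$R_\mu(\epsilon,S)=\min I(f;Y),$$
*where $Y$ ranges over finitely valued random vectors in $\mathbb R^S$ with $|f_i-Y_i|\le\epsilon$ for all $i\in S$ almost surely. We omit $S$ when $S=[n]$.*

The minimum is attained, since each $Y_i$ may be rounded up to the finite set $\{g_i+\epsilon:g\in\operatorname{supp}\mu\}$. We call a minimizing conditional law of $Y$ given $f$ an *optimal channel for $S$*.

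**Lemma 2.4 (Elementary Properties)** *Let $B(f)$ be the ball of radius $\epsilon$ about $f_{|S}$.*

1. *For every finitely supported distribution $\nu$ on $\mathbb R^S$ we have $R_\mu(\epsilon,S)\le\mathbb E\ln(1/\nu(B(f)))$. In particular $R_\mu(\epsilon,S)\le\ln\mathcal N(\epsilon,\operatorname{supp}\mu,S)$.*
2. $R_\mu(\epsilon,S\cup S')\le R_\mu(\epsilon,S)+R_\mu(\epsilon,S')$.
3. *If $W$ is a function of $f$, then $R_\mu(\epsilon,S)\le H(W)+\mathbb E\,R_{\mu(\cdot|W)}(\epsilon,S)$.*

**Proof** For part 1, draw $Y$ from $\nu$ conditioned on $B(f)$ and use $I(f;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|f}\|\nu)$. Taking $\nu$ uniform on the centres of a cover gives the special case. For part 2, apply optimal channels for $S$ and $S'$ independently given $f$. For part 3, apply a channel that is optimal given $W$, and use $I(f;Y)\le H(W)+I(f;Y\mid W)$. ∎

The next lemma says that some distribution nearly accounts for the covering number. Its ingredients are known. The minimax step goes back to [14], and the rounding is an $\epsilon$-net argument; see Alon *et al.* [2] for recent results on rounding fractional covers.

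**Lemma 2.5 (A Hard Distribution)** *Let $n\ge2$, $\rho\ge\epsilon$ and $\emptyset\ne A\subseteq[0,2K\epsilon]^n$. There is a finitely supported distribution $\mu$ on $A$ such that*
$$\ln\mathcal N(\rho,A,[n])\le R_\mu(\rho)+\ln(13n^2\ln K).$$

**Proof** Let $N=\mathcal N(\rho,A,[n])\le K^n$, and let $B(\cdot)$ denote balls of radius $\rho$. Centres can be confined to the compact set $[0,2K\epsilon]^n$. By the finite intersection property, some finite subset of $A$ also needs $N$ balls, so we may assume that $A$ is finite. Balls have only finitely many traces on $A$. The minimax theorem therefore gives $N^*\in[1,N]$ and finitely supported distributions $\mu$ on $A$ and $\nu$ on $\mathbb R^n$ with
$$\mu(B(y))\le1/N^*\le\nu(B(f))\qquad(y\in\mathbb R^n,\ f\in A).$$
If $\|f-Y\|_\infty\le\rho$, then $\mu(\cdot|Y)$ is supported in $B(Y)$. Hence $I(f;Y)=\mathbb E\,\mathrm{KL}(\mu(\cdot|Y)\|\mu)\ge\ln N^*$, and so $R_\mu(\rho)\ge\ln N^*$.

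Now realize $Y\sim\nu$ on an atomless probability space, and put $q=\lceil4nN^*\rceil$. For each $i$, divide the space into $q$ parts of equal probability, in increasing order of $Y_i$. The event $|Y_i-f_i|\le\rho$ contains a run of consecutive parts and meets at most two others. Thus for $f\in A$ the event $Y\in B(f)$ contains an intersection of $n$ runs whose probability is at least $1/N^*-2n/q\ge1/(2N^*)$.

There are at most $q^{2n}$ such intersections. If $t>4nN^*\ln q$, then with positive probability $t$ independent draws meet all of them, and so provide a cover. Since $q\le5nK^n\le K^{3n}$, we obtain $N\le1+12n^2N^*\ln K\le13n^2N^*\ln K$. ∎

We also quote two classical facts. The first is that a binomial variable with mean at most an integer $m$ is at most $m$ with probability at least $1/2$, and that $m$ is a median of the Poisson distribution with mean $m$ (see [8]; the Poisson case follows by a limit). The second is the following.

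**Theorem 2.6 (Erdős and Rado [7])** *For every $s$ there is an $s'$ with the following property. Given any function on the pairs $i<j$ from $[s']$, there is a subset of size $s$ on whose pairs the function is constant, or an injective function of $i$, or an injective function of $j$, or an injective function of $(i,j)$.*

## 3 Extrapolation at a Fixed Scale

A random half of a sample and its complement have the same distribution. By subadditivity, a random half therefore carries at least half of the $\epsilon$-entropy on average. The difficulty is to replace this average by the single value that we observe. We begin with the cost of one further coordinate. Throughout we put
$$\alpha=7+2\ln K.$$

**Lemma 3.1 (One Coordinate)** *Let $\mu$ be finitely supported in $[0,2K\epsilon]$, and let $\tau$ be the probability that two independent draws from $\mu$ differ by more than $2\epsilon$. Then $R_\mu(\epsilon)\le\alpha\sqrt{\tau/2}$.*

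**Proof** Suppose first that the support lies in an interval of length $4\epsilon$. For $s>0$ take a Poisson process of intensity $s\mu$. Let $\nu$ be the law of its smallest point plus $\epsilon$, with the value 0 if the process is empty. Write $d(f)=\mu((-\infty,f-2\epsilon))$ and $w(f)=\mu([f-2\epsilon,f])$. Then
$$\nu(B(f))\ge e^{-sd(f)}\bigl(1-e^{-sw(f)}\bigr),\qquad\mathbb E\,d(f)=\tau/2.$$
Split the interval into two halves. If $f$ lies in the half $J$, then $w(f)\ge\mu(J\cap(-\infty,f])$. The function $\phi(t)=-\ln(1-e^{-st})$ is decreasing, so each half contributes at most $\int_0^\infty\phi=\pi^2/(6s)$ to $\mathbb E\,\phi(w(f))$. Part 1 of Lemma 2.4 gives
$$R_\mu(\epsilon)\le\inf_{s>0}\Bigl(\frac{s\tau}2+\frac{\pi^2}{3s}\Bigr)=\pi\sqrt{2\tau/3}.\tag{1}$$

In general, let $a\in\operatorname{supp}\mu$ be a median, let $W$ indicate the event $|f-a|>2\epsilon$, and let $\zeta<1$ be its probability. Whenever $W=1$, an independent draw differs from $f$ by more than $2\epsilon$ with probability at least $1/2$. Thus $\zeta\le2\tau$. Moreover $H(W)\le\zeta\ln(e/\zeta)\le2\sqrt{\zeta/e}$.

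Given $W=1$ the $\epsilon$-entropy is at most $\ln K$. Given $W=0$ we may apply (1) with $\tau/(1-\zeta)^2$ in place of $\tau$. By part 3 of Lemma 2.4 and $\zeta\le\sqrt\zeta$,
$$R_\mu(\epsilon)\le2\sqrt{\zeta/e}+\zeta\ln K+\pi\sqrt{2\tau/3}\le\Bigl(\frac4{\sqrt e}+2\ln K+\frac{2\pi}{\sqrt3}\Bigr)\sqrt{\tau/2}.$$
The bracket is less than $\alpha$. ∎

The following proposition is the key step. A small cover that occurs with even a small probability controls the average $\epsilon$-entropy, with leading constant one.

**Proposition 3.2 (From Observed to Average)** *Let $\mu$ be finitely supported in $[0,2K\epsilon]^n$, let $0<p<1$, and let $U,L\ge0$. If*
$$\Pr\{\ln\mathcal N(\epsilon,\operatorname{supp}\mu,S_p)\le U\}\ge e^{-L},$$
*then $\mathbb E\,R_\mu(\epsilon,S_p)\le U+\alpha\sqrt{L(U+L)}$.*

**Proof** Let $P_p$ be the law of $S_p$, and let $Q$ be that law conditioned on the event in the hypothesis. Thus $Q\le e^LP_p$. For each $S$ in the support of $Q$, use a minimal cover on $S$ to partition $\operatorname{supp}\mu$ into at most $e^U$ cells. Write $A_S(f)$ for the cell of $f$.

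**Part 1.** We show that two members of a cell seldom disagree, even outside $S$. Let $D(f,g)=\{i:|f_i-g_i|>2\epsilon\}$. Draw $S\sim Q$ and $f\sim\mu$ independently, and then draw $g$ from $\mu$ conditioned on $A_S(f)$. Members of the same cell satisfy $D(f,g)\cap S=\emptyset$. Hence
$$\mathbb E\bigl[(1-p)^{-|D(f,g)|}\mu(A_S(f))\bigr]\le e^L\sum_{f,g}\mu(f)\mu(g)\frac{P_p\{S:S\cap D(f,g)=\emptyset\}}{(1-p)^{|D(f,g)|}}=e^L.$$
By Jensen's inequality and $p\le-\ln(1-p)$,
$$p\,\mathbb E|D(f,g)|\le L+\mathbb E\ln\frac1{\mu(A_S(f))}\le L+U.$$
With $\tau_i(S)=\Pr\{i\in D(f,g)\mid S\}$, this reads
$$\mathbb E\sum_i\tau_i(S)\le(U+L)/p.\tag{2}$$

**Part 2.** We couple $Q$ with $P_p$ by Marton's method [12]. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Generate $S\sim Q$ one coordinate at a time, including $i$ when $\xi_i\le q_i$, where $q_i=Q\{i\in S\mid S\cap[i-1]\}$. Let $S'=\{i:\xi_i\le p\}$, which has law $P_p$.

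Put $\beta_i(S)=\Pr\{i\in S'\setminus S\mid S\}$. This equals $(p-q_i)_+/(1-q_i)$ if $i\notin S$, and zero otherwise. For $q\le p$, the binary relative entropy satisfies
$$\mathrm{kl}(q\|p)=\int_q^p\frac{t-q}{t(1-t)}\,dt\ge\frac{(p-q)^2}{2p(1-q)}.$$
By the chain rule for relative entropy,
$$\mathbb E\sum_i\beta_i(S)^2=\mathbb E\sum_{i:\,q_i<p}\frac{(p-q_i)^2}{1-q_i}\le2p\,\mathrm{KL}(Q\|P_p)\le2pL.\tag{3}$$

**Part 3.** Fix $S$ and $S'$, and apply part 3 of Lemma 2.4 with $W=A_S(f)$. Within a cell, the coordinates in $S$ have $\epsilon$-entropy zero. We bound each remaining coordinate by Lemma 3.1, and average over the cells using the concavity of the square root. This gives
$$R_\mu(\epsilon,S')\le U+\alpha\sum_{i\in S'\setminus S}\sqrt{\tau_i(S)/2}.$$
The expectation of the sum is $\mathbb E\sum_i\beta_i(S)\sqrt{\tau_i(S)/2}$. By the Cauchy–Schwarz inequality, (2) and (3), it is at most $\sqrt{L(U+L)}$. ∎

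**Lemma 3.3 (Transfer)** *Let $\kappa>1$, $\rho\ge\epsilon$ and $2\le m\le n\le\kappa m$. Suppose that every finitely supported $\mu$ on $\mathbb R^n$ satisfies*
$$R_\mu(\rho)\le\kappa\,\mathbb E\,R_\mu(\epsilon,S_{1/\kappa}).\tag{4}$$
*Let $\mathcal F$ have width $K$ at scale $\epsilon$, let $\mathbf{xy}\sim P^n$ with $\mathbf x$ of length $m$, and let $0<\delta<1$. Then with probability at least $1-\delta$,*
$$\ln\mathcal N(\rho,\mathcal F,\mathbf{xy})\le\kappa\Bigl(U+\alpha\sqrt{L(U+L)}\Bigr)+\ln(13n^2\ln K),\tag{5}$$
*where $U=\ln\mathcal N(\epsilon,\mathcal F,\mathbf x)$ and $L=\ln(2/\delta)$.*

**Proof** By exchangeability we may fix a sequence $\mathbf z\in X^n$ and take $\mathbf x$ to be its restriction to a uniformly random $m$-subset of $[n]$. Put $A=\mathcal F_{|\mathbf z}$, and let $\mu$ be given by Lemma 2.5. Note that $\mu$ does not depend on the subset.

Suppose that (5) fails for more than a proportion $\delta$ of the $m$-subsets, and let $U_0$ be the largest value of $U$ among these. The family $\mathcal G=\{S:\ln\mathcal N(\epsilon,A,S)\le U_0\}$ is closed under taking subsets. It therefore contains more than a proportion $\delta$ of the $j$-subsets for every $j\le m$. Since $|S_{1/\kappa}|\le m$ with probability at least $1/2$, we have $\Pr\{S_{1/\kappa}\in\mathcal G\}\ge\delta/2$. Lemma 2.5, (4) and Proposition 3.2 now show that (5) holds with $U=U_0$. This is a contradiction. ∎

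**Theorem 3.4 (Extrapolation without Loss of Scale)** *If $\kappa\ge2$ is an integer, then (4) holds with $\rho=\epsilon$, and hence so does the conclusion of Lemma 3.3.*

**Proof** Assign each element of $[n]$ independently and uniformly to one of $\kappa$ parts. Each part is distributed as $S_{1/\kappa}$. Apply part 2 of Lemma 2.4 and take expectations. ∎

For comparison with [18], the clipped class $\pi_\epsilon(\mathcal F)$ used there has range $2.01\epsilon$, and so has width 2. Clipping does not increase covering numbers. Hence for any real valued $\mathcal F$, with probability at least $1-\delta$ over a double sample,
$$\ln\mathcal N(\epsilon,\pi_\epsilon(\mathcal F),\mathbf{xy})\le2U+17\sqrt{L(U+L)}+\ln(37m^2),\qquad U=\ln\mathcal N(\epsilon,\mathcal F,\mathbf x).$$

## 4 A Shearer Inequality with a Change of Scale

We now ask when (4) holds for other values of $\kappa$. With Shannon entropy in place of $\epsilon$-entropy it is Shearer's inequality, and holds for all $\kappa>1$. The usual proof uses the fact that two overlapping sets of coordinates share the information on their overlap. Two approximations to the same coordinates need not share any information, so a different argument is required.

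**Definition 4.1 (Admissible Ratios)** *Let $k$ be an odd positive integer. We call $\kappa$* $k$-admissible *if*
$$\kappa=1+\frac1{k-1+1/j}\quad\text{for some integer }j\ge1,$$
*or if $k\ge3$ and $\kappa\ge1+1/(k-1)$. We write $\lceil\kappa\rceil_k$ for the least $k$-admissible number that is at least $\kappa$.*

The smallest $k$-admissible number is $1+1/k$. The 1-admissible numbers are $2,3,4,\dots$

**Theorem 4.2 (Shearer's Inequality for $\epsilon$-Entropy)** *If $\kappa$ is $k$-admissible, then every finitely supported $\mu$ on $\mathbb R^n$ satisfies*
$$R_\mu(k\epsilon)\le\kappa\,\mathbb E\,R_\mu(\epsilon,S_{1/\kappa}).$$
*Consequently the conclusion of Lemma 3.3 holds with $\rho=k\epsilon$.*

For $\kappa=v/u$ we will use $v$ channels to describe $u$ dependent copies of $f$, arranged along a path. Counting such paths and then recovering them from their ends is a device of Katz and Tao [9]; for the entropy method on paths see Kopparty and Rossman [10]. Here each step along the path adds $2\epsilon$ to the error. The sets of coordinates, and the order in which the copies are recovered, must therefore be chosen with care.

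**Lemma 4.3 (Arranging the Coordinates)** *Let $k\ge3$ and let $v/u$ be $k$-admissible, in lowest terms, with $u\ge2$. There are partitions $[v]=J_a^-\cup J_a^0\cup J_a^+$, $a\in[u]$, with the following properties, where $a$ is called* marked *if $J_a^0\ne\emptyset$.*

1. *We have $J_1^-=J_u^+=\emptyset$. For $a<u$ the* link *$J_a^+\cup J_{a+1}^-$ has $u$ elements. Each $|J_a^0|$ is a multiple of $u$, and $\sum_a|J_a^0|=u(v-u+1)$.*
2. *For $a<u$, the set $J_a^+$ is contained in $J_{a+1}^0$ if $a+1$ is marked, and in $J_{a+1}^+$ otherwise. The set $J_{a+1}^-$ is contained in $J_a^0$ if $a$ is marked, and in $J_a^-$ otherwise.*
3. *The indices $1$ and $u$ are marked, and consecutive marked indices differ by at most $k-1$.*

**Proof** Let $r_a$ be the remainder of $av$ modulo $u$. Then $1\le r_a\le u-1$ for $1\le a<u$, and $r_u=0$. Prescribe the sizes
$$|J_a^+|=r_a,\qquad|J_1^-|=0,\qquad|J_{a+1}^-|=u-r_a,\qquad|J_a^0|=v-|J_a^-|-r_a.$$
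The last quantity is a multiple of $u$ and exceeds $-u$, so it is nonnegative. It is positive for $a=1$ and $a=u$, because $v>u$. Its sum over $a$ is $uv-(u-1)u$.

Choose the first partition arbitrarily with these sizes, and suppose that the $a$th has been chosen. If $a$ is marked, then $|J_a^0|\ge u$ and we choose $J_{a+1}^-\subseteq J_a^0$. Otherwise $|J_a^-|=v-r_a>u-r_a$ and we choose $J_{a+1}^-\subseteq J_a^-$. In both cases $J_{a+1}^-$ is disjoint from $J_a^+$. If $a+1$ is marked, then $|J_{a+1}^0|\ge u>r_a$, so we can choose $J_{a+1}^0\supseteq J_a^+$ disjoint from $J_{a+1}^-$. Otherwise $J_{a+1}^+$ is the complement of $J_{a+1}^-$, and so contains $J_a^+$. This proves parts 1 and 2.

If $a$ is unmarked, then $r_a=r_{a-1}+(v-u)$. A run of $d$ unmarked indices therefore satisfies $d(v-u)\le u-2$. Admissibility means either that $u=j(k-1)+1$ and $v-u=j$, or that $u\le(k-1)(v-u)$. In both cases $u-1\le(k-1)(v-u)$. Hence $d\le k-2$, which proves part 3. ∎

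**Proof (Theorem 4.2)** Integer $\kappa$ is covered by Theorem 3.4, so let $k=2h+1$ with $h\ge1$. The right hand side is continuous in $\kappa$. We may therefore suppose that $\kappa=v/u$ is as in Lemma 4.3.

**Part 1.** Divide each $J_a^0$ into sets of size $u$, which we say *belong to* $a$. Together with the $u-1$ links, these form a list $\mathcal J$ of $v$ sets of size $u$. If $\xi:[n]\to[v]$ is a uniformly random map, then $\xi^{-1}(J)$ is distributed as $S_{1/\kappa}$ for each $J\in\mathcal J$. It thus suffices to prove, for every fixed $\xi$, that
$$u\,R_\mu(k\epsilon)\le\sum_{J\in\mathcal J}R_\mu(\epsilon,\xi^{-1}(J)).\tag{6}$$
Attach to each $J\in\mathcal J$ an optimal channel for $\xi^{-1}(J)$.

**Part 2.** Draw $f^1\sim\mu$. Given $f^a$, draw $Y^a$ through the channel of the $a$th link, and then draw $f^{a+1}$ afresh from the conditional law of $f^a$ given $Y^a$. The copies $f^1,\dots,f^u$ form a Markov chain, and each has law $\mu$. We have $I(f^a;f^{a+1})\le I(f^a;Y^a)$, and
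$$|f_i^a-f_i^{a+1}|\le2\epsilon\qquad\text{whenever }\xi(i)\in J_a^+\cup J_{a+1}^-.\tag{7}$$
Next pass each $f^a$ through the channels of the sets belonging to $a$, independently given the copies. Let $W$ be the list of these outputs. Thus $W$ gives $f_i^a$ to within $\epsilon$ whenever $\xi(i)\in J_a^0$.

List the copies in any order, and let $W_a$ consist of $W$ and the copies listed before $f^a$. By the chain rule and the Markov property,
$$\begin{aligned}
\sum_aI(f^a;W_a)&=uH(\mu)-H(f^1,\dots,f^u\mid W)\\
&=\sum_{a<u}I(f^a;f^{a+1})+I(f^1,\dots,f^u;W)\\
&\le\sum_{J\in\mathcal J}R_\mu(\epsilon,\xi^{-1}(J)).
\end{aligned}\tag{8}$$
The last step uses the conditional independence of the entries of $W$.

**Part 3.** It remains to find an order in which each $W_a$ determines $f^a$ to within $k\epsilon$. Then $I(f^a;W_a)\ge R_\mu(k\epsilon)$ for every $a$, and (8) gives (6).

For each pair $b'<b$ of consecutive marked indices with $b-b'>h$, call $b-h$ a *pivot*. Since $b-b'\le2h$, a pivot is unmarked and lies within $h$ of both $b'$ and $b$. List the copies indexed by pivots first.

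Fix $a$ and a coordinate $i$. If $\xi(i)\in J_a^0$, then $W$ gives $f_i^a$ to within $\epsilon$.

If $\xi(i)\in J_a^+$, let $b$ be the first marked index greater than $a$. By part 2 of Lemma 4.3, $\xi(i)$ lies in $J_b^0$ and in every link between $a$ and $b$. If $b-a\le h$, then (7) shows that $W$ gives $f_i^a$ to within $(2h+1)\epsilon=k\epsilon$. Otherwise $a$ is not a pivot, and the pivot $b-h$ satisfies $a<b-h\le a+h$. Its copy has been listed earlier, and by (7) it gives $f_i^a$ to within $2h\epsilon$.

If $\xi(i)\in J_a^-$, we argue in the same way with the last marked index $b'$ less than $a$. If $a-b'\le h$, then $W$ suffices. Otherwise $a$ is not a pivot, and there is a pivot strictly between $b'$ and $a$ that lies within $h$ of $a$. ∎

As an illustration, take $k=3$ and $\kappa=4/3$. The list $\mathcal J$ consists of the four triples in $[4]$, so (6) is an inequality of Loomis–Whitney type. There are three copies, and the middle one is recovered first. Recovering them from left to right would give the scale $5\epsilon$ in place of $3\epsilon$.

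## 5 The Optimal Exponent

We can now state the main result. It shows in particular that the odd integers in Theorem 4.2 are intrinsic to the problem.

**Theorem 5.1 (The Extrapolation Exponent)** *Let $k$ be odd, $k\le\Lambda<k+2$ and $\kappa>1$. Then*
$$\max\Bigl\{\kappa,\ 1+\frac1k\Bigr\}\le c(\kappa,\Lambda)\le\lceil\kappa\rceil_k.$$
*In particular $c(\kappa,\Lambda)=1+1/k$ if $\kappa\le1+1/k$, and $c(\kappa,\Lambda)=\kappa$ if $\kappa$ is $k$-admissible.*

**Proof** Apply Theorem 4.2 with the ratio $\lceil\kappa\rceil_k$. For every $\eta>0$ we have $\sqrt{L(U+L)}\le\eta(U+L)+L/(4\eta)$, so (5) gives the upper bound.

If $P$ is uniform on $[0,1]$ and $\mathcal F$ consists of all measurable functions with values in $\{0,(2k+4)\epsilon\}$, then the two covering numbers are almost surely $2^m$ and $2^{\lfloor\kappa m\rfloor}$. Hence $c(\kappa,\Lambda)\ge\kappa$. The remaining inequality follows from Theorem 5.2 on letting $\theta$ tend to $1/k$. ∎

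**Theorem 5.2 (Sudden Growth of Covering Numbers)** *Let $k$ be odd, $0<\theta<1/k$, $1\le\Lambda<k+2$ and $\kappa>1$. For every sufficiently large integer $q$ there are a finite class $\mathcal F$ of width $k+2$ at scale $\epsilon$, a distribution $P$ and a length $m\le q^4$ with the following property. With probability tending to one as $q\to\infty$,*
$$\ln\mathcal N(\epsilon,\mathcal F,\mathbf x)\le q\ln q,\qquad\ln\mathcal N(\Lambda\epsilon,\mathcal F,\mathbf{xy})\ge(1+\theta-o(1))\,q\ln q,$$
*where $\mathbf x$ and $\mathbf{xy}$ have lengths $m$ and $\lfloor\kappa m\rfloor$.*

The rest of this section proves Theorem 5.2. Its covering numbers are exponential in a power of $m$, so the factor $m^C$ in Definition 2.2 is negligible.

### 5.1 Sparse Bipartite Graphs

Fix $k$ and $\theta$ as in Theorem 5.2. Let $\Gamma$ be a bipartite graph with sides $V$ and $Z$. The vertices of $V$ will index functions, and those of $Z$ will index the centres of a cover. For a subgraph $G$ put
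$$\omega(G)=(1+\theta)\,|G\cap V|+|G\cap Z|-e(G),$$
where $e(G)$ is the number of its edges. Weights of this kind are familiar from the work of Shelah and Spencer [16]. We call $\Gamma$ *$C_0$-sparse* if it has no cycle of length at most $2k+2$, and if $\omega(G)\ge0$ for every subgraph with at most $C_0$ vertices. Such graphs are supplied by the deletion method of Erdős [6].

**Lemma 5.3 (Existence)** *Fix $C_0$ and let $r=q^{o(1)}$ be a positive integer. For all large $q$ there is a $C_0$-sparse graph with $|Z|=q$ and $\frac12q^{1+\theta}\le|V|\le q^{1+\theta}$, in which every vertex of $V$ has degree $r$.*

**Proof** Start with $|V|=\lfloor q^{1+\theta}\rfloor$, and join each vertex of $V$ to an independent, uniformly random $r$-subset of $Z$. Any $e$ specified edges are all present with probability at most $(r/q)^e$. A fixed bipartite graph $G$, with its sides specified, therefore has at most $q^{\omega(G)+o(1)}$ copies in expectation. With probability tending to one, no $G$ with at most $C_0$ vertices and $\omega(G)<0$ appears.

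A cycle of length $2\ell\le2k+2$ has $\omega=\ell\theta\le(k+1)\theta<1+\theta$. So with probability tending to one there are $o(|V|)$ such cycles. Delete one vertex of $V$ from each. ∎

For distinct $v,w\in V$, say that $v$ is *doubly joined* to $w$ if there are two paths of length at most $2k+2$ from $v$ to $w$ whose first edges differ.

**Lemma 5.4 (No Large Doubly Joined Set)** *There are $C_0$ and $s_0$, depending only on $k$ and $\theta$, such that no $C_0$-sparse graph contains distinct $v_1,\dots,v_{s_0}\in V$ with $v_i$ doubly joined to $v_j$ for all $i<j$.*

**Proof** Put
$$D=\Bigl\lceil\frac{4k+4}{1-k\theta}\Bigr\rceil,\qquad s=3D+6,\qquad C_0=(D+1)s+2k+1.$$
Call a path *short* if at most $k$ of its interior vertices lie in $V$. A short path has length at most $2k+2$. Conversely, a path of length at most $2k+2$ is short unless its length is exactly $2k+2$ and both of its ends lie in $Z$.

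**Part 1.** Let $T$ be a set of $t\le s$ vertices. We claim that any union of short paths with both ends in $T$ has at most $Dt$ edges and at most $(D+1)t$ vertices.

Start with the edgeless graph $G$ on $T$, for which $\omega(G)\le2t$. While one of the paths has an edge outside $G$, add to $G$ the subpath through this edge whose ends lie in $G$ and whose interior does not. This adds $\ell\le2k+2$ edges and $\ell-1$ vertices, at most $k$ of them in $V$. It therefore lowers $\omega$ by at least $1-k\theta$. After $\lfloor2t/(1-k\theta)\rfloor+1$ steps we would have a subgraph of negative weight with at most $C_0$ vertices. So there are at most $2t/(1-k\theta)$ steps, which proves the claim.

**Part 2.** Suppose that $v_1,\dots,v_{s_0}$ exist. For $i<j$ fix paths $P_{ij}^1$ and $P_{ij}^2$ that doubly join $v_i$ to $v_j$. Apply Ramsey's theorem to their lengths, and then Theorem 2.6 to each position along each of the two paths. If $s_0$ is large enough, we obtain a subsequence, renumbered $v_1,\dots,v_s$, on which the lengths do not depend on $(i,j)$ and the vertex in each position has one of the four types in Theorem 2.6.

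All these paths are short, and $\binom s2>(D+1)s$. By Part 1, no position is an injective function of $(i,j)$. Nor can a position of type $i$ be adjacent to one of type $j$, since this would produce $\binom s2$ distinct edges. Each path starts with type $i$ and ends with type $j$, so it must have a constant position.

For $t=1,2$, let $g_t$ and $h_t$ be the vertices in the first and last constant positions of $P_{ij}^t$. The initial segment from $v_i$ to $g_t$ depends only on $i$; call it $A_i^t$. The final segment, read backwards from $v_j$ to $h_t$, depends only on $j$; call it $B_j^t$. Their lengths $a_t,b_t\ge1$ do not depend on the indices, and $a_t+b_t\le2k+2$. For $1<i<s$ all four paths $A_i^1,A_i^2,B_i^1,B_i^2$ are defined.

**Part 3.** We show that
$$a_t+b_t=2k+2\quad\Longrightarrow\quad g_t\in V.\tag{9}$$
If equality holds, the first and last constant positions coincide, so $g_t=h_t$. If this vertex were in $Z$, then $a_t$ would be odd. As $k+1$ is even, we would have $a_t\ne b_t$. Then $A_2^t$ and $B_2^t$ would be distinct paths with the same ends, and their union would contain a cycle of length at most $2k+2$. This proves (9).

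**Part 4.** We may assume that $b_1\le b_2$. Let $1<i<s$. Since $A_i^1$ and $A_i^2$ have different first edges, one of them, say $A_i^t$, has a different first edge from $B_i^1$. Together $A_i^t$ and $B_i^1$ form a non-backtracking walk from $g_t$ through $v_i$ to $h_1$, of length $a_t+b_1\le a_t+b_t\le2k+2$. There are no cycles this short, so the walk is a path. By (9) it is a short path.

We have found short paths with ends in $\{g_1,g_2,h_1\}$ whose union contains $v_2,\dots,v_{s-1}$. Since $s-2>3(D+1)$, this contradicts Part 1. ∎

### 5.2 Proof of Theorem 5.2

**Part 1.** Let $\lambda=\lceil\sqrt{\ln q}\,\rceil$ and $r=\lceil4e^\lambda\ln q\rceil=q^{o(1)}$. Take $C_0$ and $s_0$ from Lemma 5.4, and then $\Gamma$ from Lemma 5.3. Let $X_0$ be the set of edges of $\Gamma$. For each vertex $w\in V\cup Z$ define a function on $X_0$ by
$$f_w(vz)=\epsilon\min\{d_{\Gamma-vz}(v,w),\ 2k+4\}\qquad(v\in V,\ z\in Z),$$
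where $d_{\Gamma-vz}$ is the graph distance after deletion of the edge $vz$. Metrics obtained by deleting edges from a graph of large girth were used by Matoušek [13] to prove lower bounds for embeddings. The class $\mathcal F_0=\{f_w:w\in V\}$ has width $k+2$ at scale $\epsilon$.

Call $v\in V$ *saturated* by a sample from $X_0$ if all $r$ of its edges occur in the sample. We make two observations.

**a)** *If no vertex is saturated, then the $q$ functions $f_z$, $z\in Z$, form an $\epsilon$-cover of $\mathcal F_0$ on the sample.* Indeed, each $w\in V$ has an edge $wz$ outside the sample. This edge survives the deletion of any sampled edge, so $|f_w-f_z|\le\epsilon$ on the sample.

**b)** *A ball of radius $\Lambda\epsilon$ on the sample contains $f_v$ for fewer than $s_0$ saturated vertices $v$.* Suppose that it contains $f_v$ and $f_w$, where $v$ is saturated and $w\in V\setminus\{v\}$. For each edge $vz$ we have $f_v(vz)=0$, and so $f_w(vz)\le2\Lambda\epsilon<(2k+4)\epsilon$. Distances within $V$ are even, so $d_{\Gamma-vz}(v,w)\le2k+2$ for every edge $vz$. Hence there is a path of length at most $2k+2$ from $v$ to $w$, and another that avoids its first edge. Thus $v$ is doubly joined to $w$, and Lemma 5.4 applies.

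**Part 2.** Let $X$ be the disjoint union of $q$ copies of $X_0$, and let $P$ be uniform on $X$. Let $\mathcal F$ consist of all functions whose restriction to each copy lies in $\mathcal F_0$. Put $m=\lambda|X|=\lambda qr|V|$, which is at most $q^4$ for large $q$.

If the sample length were Poisson with mean $m$, a given vertex in a given copy would be saturated with probability $(1-e^{-\lambda})^r\le q^{-4}$. That length is at least $m$ with probability at least $1/2$. So the vertex is saturated by $\mathbf x$ with probability at most $2q^{-4}$. There are $q|V|\le q^3$ vertices to consider, and with probability tending to one none of them is saturated. Applying a) in each copy gives
$$\mathcal N(\epsilon,\mathcal F,\mathbf x)\le q^q.$$

**Part 3.** A given vertex fails to be saturated by $\mathbf{xy}$ with probability at most
$$r\,e^{-\lfloor\kappa m\rfloor/|X|}\le r\,e^{1-\kappa\lambda}=O\bigl(e^{-(\kappa-1)\lambda}\ln q\bigr)=o(1).$$
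By Markov's inequality, with probability tending to one there are $q'=(1-o(1))q$ copies in which at least half of $V$ is saturated. There are at least $(|V|/2)^{q'}$ ways to select a saturated vertex in each of these copies, and each selection extends to a member of $\mathcal F$. By b), a ball of radius $\Lambda\epsilon$ accounts for at most $s_0^{q'}$ selections. Therefore
$$\ln\mathcal N(\Lambda\epsilon,\mathcal F,\mathbf{xy})\ge q'\ln\frac{|V|}{2s_0}=(1+\theta-o(1))\,q\ln q.$$
This completes the proof. ∎

## 6 Conclusions

Up to lower order terms, the covering number of a bounded class on a double sample is at most the square of the observed covering number at the same scale. In the worst case nothing is gained by a proportionally shorter ghost sample unless the scale is at least tripled. Beyond that point the exponent for short ghost samples falls through $4/3,\ 6/5,\ 8/7,\dots$ as the scale ratio passes through the odd integers. Since the upper bounds assume only a bounded range, they apply to support vector machines with bounded kernels, whose observed covering numbers can be estimated from the Gram matrix [18].

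We have not determined $c(\kappa,\Lambda)$ when $\kappa$ lies strictly between two consecutive admissible ratios. For the scale ratio 4 of [18] this concerns only $4/3<\kappa<3/2$, where our bounds differ by at most $1/15$. For $\Lambda<3$ it concerns all non-integer $\kappa>2$. We conjecture that the lower bound $\max\{\kappa,1+1/k\}$ is the correct value throughout.
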